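# The exact uniqueness threshold and worst-case rates of payoff proportional learning in positive games

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Whether a simple learning rule reaches an equilibrium, and how fast, are basic questions about repeated games. Peng [1] proposed reinforcing each action in proportion to its expected payoff. With two players and positive payoffs, this process converges to a unique payoff proportional equilibrium (PPE). We determine how far this extends in terms of the payoff ratio $\kappa$, the largest factor by which the opponents can change the payoff of an action.

For every $n\ge3$ we find the exact threshold $\kappa_n$ up to which all positive $n$-person games have a unique PPE. It equals $5$ for three players, has a closed form for all odd $n$, and is $1+\sqrt{2\pi/n}+O(1/n)$. The worst-case distance to equilibrium after $t$ rounds decays polynomially below the threshold, with an exponent that we determine. It is $\Theta(1/\sqrt{\log t})$ at the threshold. Above the threshold it stays bounded away from zero, for this rule and for every deterministic rule that is continuous in the payoffs.

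## 2 Introduction

In a PPE, each action is played with probability proportional to its expected payoff. This is the Luce form of quantal response equilibrium [2]. For two-person positive games, Theorems 2 and 3 of [1] give convergence of the learning process and uniqueness of the PPE, without a rate. For more players, [1] proves that a PPE exists.

Uniqueness is known to fail in some multiplayer nonnegative games [3, Section 6.3], and sufficient conditions for it have been found. The closest work is the multilinear Birkhoff–Hopf theorem of Gautier and Tudisco [4, Theorems 3.4 and 4.6]. It adds up one Birkhoff contraction coefficient [5] for each opponent. As a condition on $\kappa$ alone, it gives uniqueness when
$$(n-1)\frac{\kappa-1}{\kappa+1}<1,\qquad\text{that is,}\qquad \kappa<\frac n{n-2}.$$
Tang and Zhang [3, Theorem 6.2] have a similar condition for games in which each player's payoffs, summed over her own actions, are constant.

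We compute the exact worst-case effect of all opponents together, and we construct games that attain it. This replaces $3$ by the optimal value $5$ for three players, and $1+\Theta(1/n)$ by the optimal $1+\Theta(1/\sqrt n)$ in general. It also gives matching upper and lower bounds on the speed of learning for every $n$ and $\kappa$, independent of the number of actions. For example, with three players and ratio $5$, accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ rounds in the worst case.

We borrow two tools: expectiles and their dual description [6, 7], and Hoeffding's comparison with the binomial law [8]. A related reduction to identical binary pairs appears in differential privacy [9]. The role of majority and of the scale $1/\sqrt n$ is familiar from work on pivotal players [10] and noisy formulas [11].

Section 3 fixes the model. Section 4 states the main theorem and proves its upper bounds, and Section 5 proves its lower bounds. Section 6 evaluates the threshold. Section 7 treats shifted payoffs, exponents and tensors, and Section 8 concludes.

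## 3 Learning Model

### 3.1 Definition

**3.1.1** *A positive $n$-person game has finite action sets $A_i$ and payoffs $U_i:A_1\times\cdots\times A_n\to(0,\infty)$. It has ratio at most $\kappa$ if*
$$U_i(k,\omega)\le\kappa\,U_i(k,\omega')$$
*for every player $i$, every $k\in A_i$, and all pure profiles $\omega,\omega'$ of her opponents.*

**3.1.2** *For a mixed profile $x$, let $u_{ik}(x)$ be the expected payoff of action $k$ of player $i$, and let*
$$F_{ik}(x)=\frac{u_{ik}(x)}{\sum_l u_{il}(x)}.$$
*A PPE is a fixed point of $F$.*

A PPE exists by Brouwer's theorem [1, Theorem 4].

### 3.2 Learning model

The process of [1] starts from any mixed profile $x(0)$ and sets
$$x(t)=\frac{t\,x(t-1)+F(x(t-1))}{t+1},\qquad t\ge1 .$$
The *error* of a profile $x$ is $\min_{x^*}\max_i\|x_i-x_i^*\|_1$, where $x^*$ ranges over all PPE. Let $\mathcal E_n(\kappa,t)$ be the supremum of the error of $x(t)$ over all positive $n$-person games of ratio at most $\kappa$ and all starting profiles.

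### 3.3 Comments

(1) A game with payoffs in $[1,\kappa]$ has ratio at most $\kappa$. Our lower bounds on $\mathcal E_n$ remain true if only the payoffs $1$ and $\kappa$ are allowed.

(2) Throughout, $n\ge2$ and $\kappa>1$, and we write
$$d=n-1,\qquad c=\frac1{\kappa-1},\qquad R=2\log\kappa .$$
The ratio condition says that each $U_i(k,\cdot)$ is a positive multiple of a function with values in $[c,c+1]$.

(3) The letter $C$ denotes positive constants that may change from line to line. These, and the constants implicit in estimates in $t$, depend only on $n$ and $\kappa$.

## 4 Convergence Property

Let $S=S_p$ be binomial with $d$ trials and success probability $p$, and let $q=1-p$.

**Definition 4.1** *Let*
$$L=L_n(\kappa)=\max\left\{\frac{E[f(S_p)S_p]}{E[f(S_p)]}-\frac{E[g(S_p)S_p]}{E[g(S_p)]}\right\},$$
*where the maximum is over $p\in[0,1]$ and $f,g:\{0,\dots,d\}\to[1,\kappa]$. For $n\ge3$, let $\kappa_n$ be the solution of $L_n(\kappa)=1$. Put $\kappa_2=\infty$.*

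We check below that $\kappa_n$ is well defined, and that $L<1$ exactly when $\kappa<\kappa_n$.

**Theorem 1** *Consider positive $n$-person games of ratio at most $\kappa$, and let $t\ge2$.*

1. *If $\kappa<\kappa_n$, every such game has exactly one PPE, and $\mathcal E_n(\kappa,t)=\Theta\big(t^{-(1-L_n(\kappa))}\big)$.*
2. *If $\kappa=\kappa_n$, every such game has exactly one PPE, and $\mathcal E_n(\kappa,t)=\Theta\big(1/\sqrt{\log t}\big)$.*
3. *If $\kappa>\kappa_n$, some such game has at least three PPE, and $\mathcal E_n(\kappa,t)=\Theta(1)$.*

### 4.1 Reweighted means

For a random variable $X$ on a finite probability space, let $a(X),b(X)\ge0$ be the solutions of
$$E(X-EX-a)_+=ca,\qquad E(EX-X-b)_+=cb. \tag{1}$$
They exist and are unique, because the left sides are continuous, nonnegative and nonincreasing. The numbers $EX+a(X)$ and $EX-b(X)$ are expectiles of $X$.

**Lemma 1[7]** *For every random variable $f$ with values in $[c,c+1]$,*
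$$EX-b(X)\le\frac{E[fX]}{E[f]}\le EX+a(X).$$
*Equality holds on the right exactly when, almost surely, $f=c+1$ on $\{X>EX+a(X)\}$ and $f=c$ on $\{X<EX+a(X)\}$. The mirror statement holds on the left.*

Pf: Put $Y=X-EX-a(X)$. Then $E[fY]\le cEY+EY_+=0$, with equality exactly in the stated case. For the left side, replace $X$ by $-X$. □

Hence $L=\max_p\Lambda(p)$, where $\Lambda(p)=a(S_p)+b(S_p)$. For $0\le j\le d-1$ let
$$w_j(p)=\frac{\partial}{\partial p}P(S>j)=d\binom{d-1}{j}p^jq^{d-1-j}.$$
Since $\partial_pP(S=k)=P(S=k)(k-dp)/(pq)$, we have
$$E[(S-dp)\mathbf 1_{S>j}]=pq\,w_j,\qquad (pq\,w_j)'=(j+1-np)\,w_j. \tag{2}$$
For $0\le j\le d-1$ and $1\le l\le d$, the weights $c+\mathbf 1_{S>j}$ and $c+\mathbf 1_{S<l}$ therefore move the mean of $S$ up and down by
$$a_j(p)=\frac{pq\,w_j}{c+P(S>j)},\qquad b_l(p)=\frac{pq\,w_{l-1}}{c+P(S<l)} .$$

Suppose $0<p<1$. Both expectiles are means of $0,\dots,d$ with positive weights, so they lie in $(0,d)$. Lemma 1 gives
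$$\begin{aligned}a_j(p)=a(S_p)&\iff j\le dp+a(S_p)\le j+1,\\ b_l(p)=b(S_p)&\iff l-1\le dp-b(S_p)\le l .\end{aligned}\tag{3}$$
Thus $\Lambda=\max_{j,l}(a_j+b_l)$. This also holds at $p=0,1$, where both sides vanish.

It follows that $L$ is positive, continuous in $\kappa$, and tends to $0$ as $\kappa\to1$. It is strictly increasing in $\kappa$, since $a_j$ and $b_l$ strictly decrease in $c$ for $0<p<1$. We have $L<d$, and the choice $p=1/2$, $j=d-1$, $l=1$ shows that $L\to d$ as $\kappa\to\infty$. This justifies Definition 4.1.

**Lemma 2[8]** *Let $X$ be a sum of $d$ independent variables with values in $[0,1]$, and let $p=EX/d$. Then $E\varphi(X)\le E\varphi(S_p)$ for every convex $\varphi$. Consequently $a(X)+b(X)\le\Lambda(p)$.*

Pf: By convexity, replacing each summand by a Bernoulli variable with the same mean does not decrease $E\varphi(X)$. If two success probabilities vary with their sum fixed, then $E\varphi(X)$ is an affine function of their product. The coefficient is an expected second difference of $\varphi$, so it is nonnegative. Averaging the two probabilities therefore does not decrease $E\varphi(X)$. Repeatedly averaging the largest and the smallest gives $S_p$ in the limit. The last claim follows from (1). □

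**Lemma 3** *If $\kappa=\kappa_n$, then for every $\varepsilon>0$ the set $\{p:\Lambda(p)>1-\varepsilon\}$ has measure at most $C\sqrt\varepsilon$.*

Pf: Let $\Lambda(p_0)=1$, so that $0<p_0<1$. Write $a=a(S_{p_0})$, $b=b(S_{p_0})$ and $\zeta=dp_0+a$. Then $dp_0-b=\zeta-1$, so $1<\zeta<d$. By (3), $a_j+b_l$ equals $1$ at $p_0$ exactly when both $j$ and $l$ lie in $[\zeta-1,\zeta]$.

Take any integer $j$ in this interval, so that $1\le j\le d-1$. By (2),
$$a_j'=\frac{w_j\,(j+1-a_j-np)}{c+P(S>j)},\qquad b_j'=\frac{w_{j-1}\,(j+b_j-np)}{c+P(S<j)} .$$
Because $a+b=1$, the two brackets are equal at $p_0$. The function $a_j+b_j$ has a maximum there, so both brackets vanish.

In particular $j=np_0-b$, so $j$ is unique and $\Lambda=a_j+b_j$ near $p_0$. Also $a_j'(p_0)=b_j'(p_0)=0$. Differentiating once more gives
$$\Lambda''(p_0)=-\frac{n\,w_j}{c+P(S>j)}-\frac{n\,w_{j-1}}{c+P(S<j)}<0 .$$
Every global maximum of $\Lambda$ is thus nondegenerate. By compactness there are finitely many, and $1-\Lambda(p)$ is at least a positive constant times the squared distance from $p$ to the nearest one. □

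### 4.2 The exact contraction

The Hilbert distance between positive probability vectors is
$$h(x_i,y_i)=\max_k\log\frac{y_{ik}}{x_{ik}}-\min_k\log\frac{y_{ik}}{x_{ik}} .$$
For profiles put $h(x,y)=\max_ih(x_i,y_i)$. In a game of ratio at most $\kappa$, any two values of $F$ are at distance at most $R$, and their coordinates agree within a factor $\kappa^2$.

**Theorem 2** *In a positive $n$-person game of ratio at most $\kappa$, let $x,y$ be positive profiles with $h(x,y)=r$. Then*
$$h(F(x),F(y))\le L_n(\kappa)\,r .$$
*If $\kappa=\kappa_n$ and $r\le R$, then $h(F(x),F(y))\le r-\beta r^3$, where $\beta>0$ depends only on $n$.*

Section 5 shows that the constant $L_n(\kappa)$ cannot be lowered.

Proof: Assume $r>0$. Write $y_{jk}\propto x_{jk}e^{r v_j(k)}$ with $v_j:A_j\to[0,1]$. Let $x^s$ be the profile with $x^s_{jk}\propto x_{jk}e^{s v_j(k)}$, and let $E_s$ denote expectation under it.

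Fix a player $i$ and two of her actions $k,l$. Put $X=\sum_{j\ne i}v_j(\omega_j)$ and $p(s)=E_sX/d$. Then
$$\phi(s):=\frac{\partial}{\partial s}\log\frac{u_{ik}(x^s)}{u_{il}(x^s)}=\frac{E_s[U_i(k,\cdot)X]}{E_s[U_i(k,\cdot)]}-\frac{E_s[U_i(l,\cdot)X]}{E_s[U_i(l,\cdot)]} .$$
By Lemmas 1 and 2, applied under $x^s$,
$$\phi(s)\le a(X)+b(X)\le\Lambda(p(s))\le L. \tag{4}$$
The distance $h(F(x),F(y))$ is the maximum of $\int_0^r\phi$ over $i,k,l$. This proves the first claim.

Now let $\kappa=\kappa_n$. For $0<\varepsilon\le1/2$ put $B_\varepsilon=\{s:\phi(s)>1-\varepsilon\}$. On this set, (1) and (4) give
$$c/2\le c\,(a(X)+b(X))\le E_s|X-E_sX|\le\sqrt{\operatorname{Var}_sX}.$$
So $p'(s)=\operatorname{Var}_s(X)/d\ge c^2/(4d)$ on $B_\varepsilon$. The function $p$ is nondecreasing everywhere, and it maps $B_\varepsilon$ into $\{\Lambda>1-\varepsilon\}$. By Lemma 3 and a change of variables, $B_\varepsilon$ has measure at most $C_1\sqrt\varepsilon$, where $C_1$ depends only on $n$.

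We may assume $C_1\ge R$. Take $\varepsilon=(r/(2C_1))^2$. Then $\phi\le1-\varepsilon$ on at least half of $[0,r]$, and $\phi\le1$ on the rest. Hence $\int_0^r\phi\le r-r^3/(8C_1^2)$. □

### 4.3 The upper bounds

**Lemma 4** *Let $y,z,x^*$ be positive probability vectors with $h(y,x^*)\le r$ and $h(z,x^*)\le r-\delta$, where $0\le\delta\le r$. For $\eta\in[0,1]$,*
$$h\big((1-\eta)y+\eta z,\,x^*\big)\le r-\eta\,\delta\,e^{-2r}.$$

Pf: Let $\mu=\min_k y_k/x_k^*$ and $\mu'=\min_k z_k/x_k^*$. Both lie in $[e^{-r},1]$. The exponential of the left side is at most
$$\frac{(1-\eta)\mu e^r+\eta\mu'e^{r-\delta}}{(1-\eta)\mu+\eta\mu'}\le e^r\big(1-\eta e^{-r}(1-e^{-\delta})\big).$$
Now use $1-e^{-\delta}\ge\delta e^{-r}$ and take logarithms. □

Proof of uniqueness and the upper bounds in Theorem 1: The error never exceeds $2$, so assume $\kappa\le\kappa_n$. If $\kappa<\kappa_n$, put $\gamma=1-L\in(0,1)$ and $\delta(r)=\gamma r$. If $\kappa=\kappa_n$, put $\delta(r)=\beta r^3$. Two PPE are at some distance $r\le R$, and Theorem 2 gives $r\le r-\delta(r)$. So the PPE $x^*$ is unique.

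Let $y(t)=\frac1t\sum_{s=0}^{t-1}F(x(s))$ and $r_t=h(y(t),x^*)$. Lemma 4 with $\delta=0$ gives $r_t\le R$. With $\eta=1/(t+1)$,
$$x(t)=(1-\eta)y(t)+\eta x(0),\qquad y(t+1)=(1-\eta)y(t)+\eta F(x(t)).$$
The error of $x(t)$ is at most $e^{r_t}-1+2\eta$, so it suffices to bound $r_t$.

The laws of a player's opponents under $x(t)$ and $y(t)$ differ by at most $d\eta$ in total variation. Hence the coordinates of $F(x(t))$ and $F(y(t))$ agree within a factor $1+C\eta$. All averages of values of $F$ agree coordinatewise within a factor $\kappa^2$. It follows that $y(t+1)$ and $(1-\eta)y(t)+\eta F(y(t))$ agree coordinatewise within a factor $1+C\eta^2$. Theorem 2 and Lemma 4 now give
$$r_{t+1}\le r_t-\frac{\delta(r_t)e^{-2r_t}}{t+1}+\frac{C_2}{(t+1)^2}, \tag{5}$$
where $C_2>0$ depends only on $n$ and $\kappa$.

*The case $\kappa<\kappa_n$.* Put $\gamma_k=\gamma e^{-2r_k}$. Iterating (5) gives
$$r_t\le C\sum_{s=1}^t s^{-2}\exp\Big(-\sum_{k=s}^{t-1}\frac{\gamma_k}{k+1}\Big). \tag{6}$$
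Since $\gamma_k\ge\gamma':=\gamma e^{-2R}$, we first obtain $r_t\le Ct^{-\gamma'}$. Therefore $\sum_k(\gamma-\gamma_k)/(k+1)\le C$. Using this in (6) gives $r_t\le Ct^{-\gamma}\sum_s s^{\gamma-2}\le Ct^{-\gamma}$.

*The case $\kappa=\kappa_n$.* Put $\rho_t=r_t+2C_2/t>0$. By (5), for some $\beta'>0$ depending only on $n$,
$$\rho_{t+1}\le\rho_t-\frac{\beta e^{-2R}r_t^3+C_2/t}{t+1}\le\rho_t-\frac{\beta'\rho_t^3}{t+1}.$$
Convexity of $\rho\mapsto\rho^{-2}$ gives $\rho_{t+1}^{-2}\ge\rho_t^{-2}+2\beta'/(t+1)$. Summing, we get $r_t\le C/\sqrt{\log t}$. □

## 5 Lower Bound Examples

### 5.1 Description of the games

Choose $p_*,f,g$ that attain the maximum in Definition 4.1. By Section 4.1, $0<p_*<1$, and we may take $f$ nondecreasing and $g$ nonincreasing, both with values in $\{1,\kappa\}$.

For $\theta\in\mathbb R$, let $\Gamma_\theta$ be the following symmetric game with actions $0$ and $1$. When $S$ opponents choose action $1$,

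- action $1$ pays $e^\theta f(S)$,
- action $0$ pays $g(S)$.

This game has ratio at most $\kappa$.

Every PPE of $\Gamma_\theta$ is symmetric. To see this, let $p_i$ be the probability that player $i$ chooses $1$. Her response is a symmetric nondecreasing function of the other players' probabilities. If $p_i>p_j$, then the response of $i$ is at most that of $j$, which is impossible at a fixed point.

Describe a symmetric profile by $p$, or by $z=\log(p/q)$. On such profiles, $F$ acts as a smooth map $p\mapsto G(p)$ of $[0,1]$. In the variable $z$ this map is
$$z\mapsto\theta+T(z),\qquad T(z)=\log E f(S_p)-\log E g(S_p).$$
The function $T$ is bounded and nondecreasing, and $T'(z)$ is the expression maximized in Definition 4.1. If $z_*$ corresponds to $p_*$, then
$$T'\le L,\qquad T'(z_*)=L,\qquad T''(z_*)=0. \tag{7}$$
On symmetric profiles $h=|z-z'|$, so (7) shows that the constant in Theorem 2 is optimal.

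The PPE of $\Gamma_\theta$ are the solutions of $\Psi(z)=\theta$, where $\Psi(z)=z-T(z)$. Put $\theta_*=\Psi(z_*)$.

### 5.2 The lower bounds

**Theorem 3** *In parts 1 and 2, run the process in $\Gamma_{\theta_*}$ from the profile in which everyone chooses action $1$.*

1. *If $\kappa<\kappa_n$, the error of $x(t)$ is $\Omega(t^{-(1-L)})$.*
2. *If $\kappa=\kappa_n$, the error of $x(t)$ is $\Omega(1/\sqrt{\log t})$.*
3. *If $\kappa>\kappa_n$, then $\Gamma_\theta$ has at least three PPE for all $\theta$ near $\theta_*$. Moreover, there is $\varepsilon=\varepsilon(n,\kappa)>0$ such that every continuous map $\theta\mapsto x^\theta$ into mixed profiles has error greater than $2\varepsilon$ in some $\Gamma_\theta$.*

Proof: First let $L\le1$. The process stays symmetric, with common probability $p_t$. Since $0\le T'\le1$, we have $p_*\le G(p)\le p$ for $p\ge p_*$. Hence $\Delta_t=p_t-p_*$ stays positive and satisfies
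$$\Delta_t=(1-\xi_t)\Delta_{t-1},\qquad \xi_t=\frac{p_{t-1}-G(p_{t-1})}{(t+1)\Delta_{t-1}}\in\Big[0,\frac1{t+1}\Big].$$
The error of $x(t)$ is $2\Delta_t$.

(1) Since $G'(p_*)=L=1-\gamma$, we have $\xi_t\le(\gamma+C\Delta_{t-1})/(t+1)$. The upper bound of Section 4 gives $\sum_t\Delta_{t-1}/(t+1)\le C$. Using $\log(1-\xi)\ge-\xi-\xi^2$ on $[0,1/2]$, we get $\log\Delta_t\ge-\gamma\log t-C$.

(2) By (7), $\Psi(z)-\theta_*=O(|z-z_*|^3)$ near $z_*$. So $p-G(p)\le C(p-p_*)^3$ on $[p_*,1]$, and $\xi_t\le C\Delta_{t-1}^2/(t+1)$. Since $(1-\xi)^{-2}\le1+6\xi$ on $[0,1/2]$,
$$\Delta_t^{-2}\le\Delta_{t-1}^{-2}+\frac{C}{t+1}.$$
Summing gives $\Delta_t^{-2}\le C\log t$ for $t\ge2$.

(3) Now $\Psi'(z_*)=1-L<0$, while $\Psi(z)\to\pm\infty$ as $z\to\pm\infty$. So $\Psi$ takes every value near $\theta_*$ at least three times.

View $\Psi$ as a function of $p$. Choose $\varepsilon>0$ so that it is strictly decreasing on $[p_*-3\varepsilon,p_*+3\varepsilon]\subset(0,1)$. Let $p(\theta)$ be the probability that player 1 chooses action $1$ in $x^\theta$. Suppose that the error is at most $2\varepsilon$ for all $\theta$. Then $p(\theta)$ is always within $\varepsilon$ of a solution of $\Psi=\theta$.

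All such solutions tend to $0$ as $\theta\to-\infty$, and to $1$ as $\theta\to+\infty$. By continuity there are $\theta_1<\theta_2$ with $p(\theta_1)=p_*-2\varepsilon$ and $p(\theta_2)=p_*+2\varepsilon$. Then $\Psi$ takes the value $\theta_1$ on $[p_*-3\varepsilon,p_*-\varepsilon]$, and the value $\theta_2$ on $[p_*+\varepsilon,p_*+3\varepsilon]$. Since $\Psi$ is decreasing there, $\theta_1>\theta_2$, a contradiction. □

For a fixed round $t$ and a fixed start, $x(t)$ is continuous in $\theta$. So Theorem 3 completes the proof of Theorem 1. Part 3 applies equally to any deterministic rule whose profile in each round is continuous in the payoffs. In particular, no other fixed schedule of step sizes avoids it.

### 5.3 Two payoff values suffice

Suppose $e^\theta=N_1/N_0$ with positive integers $N_0,N_1$. Replace action $1$ by $N_1$ copies that pay $f(S)$, and action $0$ by $N_0$ copies that pay $g(S)$. Here $S$ counts the opponents who choose a copy of $1$. All payoffs are now $1$ or $\kappa$.

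Merging the copies maps the learning process to that of $\Gamma_\theta$. It is a bijection between the two sets of PPE, and it does not increase $\ell_1$ distances.

For fixed $t$ and a fixed start, the error in $\Gamma_\theta$ is lower semicontinuous in $\theta$, because the PPE correspondence has a closed graph. Its supremum is therefore unchanged if we require $e^\theta$ to be rational. So all of Theorem 1 holds for games with payoffs in $\{1,\kappa\}$.

## 6 Convergence Point

We now evaluate the largest ratio that guarantees a unique PPE.

**Theorem 4** *For odd $n\ge3$,*
$$\kappa_n=\frac{I_n+1}{I_n-1},\qquad\text{where}\qquad I_n=\frac{n}{2^{\,n-1}}\binom{n-1}{(n-1)/2}.$$
*For all $n\ge3$ we have $\kappa_{n+1}\le\kappa_n$. Hence $\kappa_n=1+\sqrt{2\pi/n}+O(1/n)$ as $n\to\infty$.*

| Players | Guarantee from [4] | Exact condition |
|---|---|---|
| 3 | $\kappa<3$ | $\kappa\le5$ |
| 5 | $\kappa<5/3$ | $\kappa\le23/7$ |
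| 7 | $\kappa<7/5$ | $\kappa\le51/19$ |

For odd $n$, the number $1/(\kappa_n+1)$ coincides with the noise threshold of Evans and Schulman [11] for formulas with $n$-input gates, although each player here has only $n-1$ opponents. Our proof does not use their theorem. It rests on the following inequality.

**Lemma 5** *If $d=2m$ with $m\ge1$, then*
$$E\big(S_p-dp-\tfrac12\big)_+\le\frac{I_n-1}4\qquad\text{for all }p\in[0,1],$$
*with equality at $p=1/2$.*

Pf: For $0\le j\le d-1$ put $H_j(p)=E[(S-dp-\frac12)\mathbf 1_{S>j}]$. The left side equals $\max\{0,H_0(p),\dots,H_{d-1}(p)\}$. By (2),
$$H_j'=\big(j+\tfrac12-np\big)w_j .$$
So $H_j$ attains its maximum $M_j>0$ at $p=(j+\frac12)/n$. For $j=m$ this point is $1/2$. There $P(S=m)=I_n/n$ and $w_m=dI_n/n$, so
$$M_m=\frac{dI_n}{4n}-\frac14\Big(1-\frac{I_n}n\Big)=\frac{I_n-1}4 .$$
It remains to show that $M_m$ is the largest $M_j$.

Fix $0\le j\le d-2$, and put $J=j+\frac12$, $K=d-J$ and $\tau=J/d$. The difference $H_j-H_{j+1}=(J-dp)P(S=j+1)$ vanishes at $\tau$. The maximizers of $H_j$ and $H_{j+1}$ are $\tau-\tau/n$ and $\tau+(1-\tau)/n$. Integrating the derivatives from $\tau$ gives
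$$\begin{aligned}M_j-H_j(\tau)&=\int_0^{1/n}(1-nv)\,\tau^2\,w_j(\tau-\tau v)\,\mathrm dv,\\ M_{j+1}-H_j(\tau)&=\int_0^{1/n}(1-nv)\,(1-\tau)^2\,w_{j+1}\big(\tau+(1-\tau)v\big)\,\mathrm dv.\end{aligned}$$
The ratio of the second integrand to the first is
$$Q(v)=\frac KJ\cdot\frac{K-\frac12}{J+\frac12}\cdot\frac{(1+vK/J)^{J+1/2}}{(1+vJ/K)^{K-1/2}}\cdot(1-v)^{K-J-1}.$$
Since $v(J+K)\le1$, we have
$$\frac{1-v}{1+vJ/K}\ge1-\frac1K,\qquad \frac{1-v}{1+vK/J}\ge1-\frac1J. \tag{8}$$

If $j<m$, then $k=K-J-1$ is a nonnegative integer. By (8) and Bernoulli's inequality,
$$Q(v)\ge\frac KJ\Big(\frac{1-v}{1+vJ/K}\Big)^{k}\ge\frac KJ\Big(1-\frac kK\Big)=\frac{J+1}J>1 .$$
So $M_{j+1}>M_j$.

If $j\ge m$, then $J\ge K+1$ and $K\ge3/2$. With $k=J-K+1$, the same steps give
$$\frac1{Q(v)}\ge\frac JK\cdot\frac{J+\frac12}{K-\frac12}\Big(1-\frac kJ\Big)=\frac{(J+\frac12)(K-1)}{K(K-\frac12)}\ge\frac{(K+\frac32)(K-1)}{K(K-\frac12)}\ge1 .$$
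So $M_{j+1}\le M_j$. □

Proof of Theorem 4: Let $n$ be odd and take $c=(I_n-1)/2>0$. By (1) and Lemma 5, $a(S_p)\le1/2$ for all $p$, with equality at $p=1/2$. The same holds for $b(S_p)=a(S_{1-p})$. Thus $L=1$ for this $c$, and $\kappa_n=1+1/c$.

A binomial variable with $d$ trials is also a sum of $d+1$ independent variables in $[0,1]$, one of them zero. Lemma 2 therefore gives $L_n\le L_{n+1}$, so $\kappa_{n+1}\le\kappa_n$.

Stirling's formula gives $I_n=\sqrt{2n/\pi}\,(1+O(1/n))$. This proves the asymptotic formula for odd $n$, and monotonicity extends it to even $n$. □

**Example (an extremal game).** Three players each choose $0$ or $1$. All receive $\kappa$ if they agree, and $1$ otherwise. As in Section 5.1, every PPE is symmetric. Its odds $o=p/q$ satisfy
$$o=\frac{\kappa o^2+2o+1}{o^2+2o+\kappa},\qquad\text{that is,}\qquad (o-1)\big(o^2+(3-\kappa)o+1\big)=0 .$$
There are three distinct positive roots exactly when $\kappa>5$. By Theorems 1 and 4, no three-person game with any number of actions loses uniqueness at a smaller ratio.

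The exponent in Theorem 1 is also explicit in the first cases.

**Proposition 1** *For all $\kappa>1$, $\mathcal E_2(\kappa,t)=\Theta(t^{-2/(\kappa+1)})$. For $8/3\le\kappa<5$, $\mathcal E_3(\kappa,t)=\Theta(t^{-(5-\kappa)/(\kappa+3)})$.*

Proof: Put $\sigma=pq\le1/4$. For $n=2$,
$$\Lambda=\frac{(2c+1)\sigma}{c^2+c+\sigma}.$$
Its maximum is $1/(2c+1)=(\kappa-1)/(\kappa+1)$, which is Birkhoff's constant.

For $n=3$ we have $1/4<c\le3/5$. By (3), the optimal pair $(j,l)$ is $(1,1)$, $(1,2)$ or $(0,1)$. The last two are exchanged by $p\leftrightarrow q$. The function
$$a_1+b_1=\frac{2\sigma(c+\sigma)}{(c-\sigma)^2+c}$$
increases in $\sigma$, so its maximum is $2/(4c+1)$. The inequality $a_1+b_2\le2/(4c+1)$ is equivalent to
$$p^2q\,(8c^2+6c-p)\le c(c+1).$$
This holds because $p^2q\le4/27$ and $c\le3/5$. Hence $L_3(\kappa)=2(\kappa-1)/(\kappa+3)$. Now apply Theorem 1. □

## 7 Some Extensions

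### 7.1 Adding a Constant

Section 7.1 of [1] considers making a general game positive by adding a constant. We can say how large it must be to force uniqueness.

**Corollary 1** *Let $n\ge3$ and $c>0$. Adding $c$ to all payoffs gives a unique PPE in every $n$-person game with payoffs in $[0,1]$ if and only if $c\ge1/(\kappa_n-1)$. This bound is $1/4$ for three players and $\sqrt{n/(2\pi)}+O(1)$ in general.*

Proof: The shifted game has ratio at most $1+1/c$. Conversely, every game with payoffs in $\{1,1+1/c\}$ is a multiple of a shifted game. Apply Theorem 1, Section 5.3 and Theorem 4. □

### 7.2 Adding an Exponent

Section 7.2 of [1] introduces an exponent $\alpha>0$. If the exponent is applied to the payoffs before taking expectations, Theorem 1 applies with $\kappa^\alpha$ in place of $\kappa$. The other reading is $F_{ik}\propto u_{ik}^\alpha$.

**Proposition 2** *The rule $F_{ik}\propto u_{ik}^\alpha$ has a unique fixed point in every positive $n$-person game of ratio at most $\kappa$ if and only if $\alpha L\le1$. The worst-case distance of the process to its fixed points is $\Theta(t^{-(1-\alpha L)})$ if $\alpha L<1$, and $\Theta(1)$ if $\alpha L>1$. The constants now also depend on $\alpha$.*

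Proof: The exponent multiplies $h(F(x),F(y))$, $R$ and $\theta+T$ by $\alpha$. When $\alpha L\ne1$, the arguments of Sections 4.3 and 5.2 therefore apply with $\alpha L$ in place of $L$.

Suppose $\alpha L=1$. The function $\phi$ in (4) is real analytic on $\mathbb R$, and it is the derivative of a bounded function. So it cannot equal $L$ on an interval. Hence $\alpha\int_0^r\phi<r$ for $r>0$, which rules out two fixed points. □

### 7.3 Tensors and Unit-Sphere Games

A positive Z-eigenvector of a square tensor $\mathcal A$ of order $n$ is, up to normalization, a positive solution of
$$\sum_{k_2,\dots,k_n}\mathcal A_{k k_2\dots k_n}x_{k_2}\cdots x_{k_n}=\lambda x_k\qquad\text{for all }k .$$

**Corollary 2** *Let $n\ge3$. A square tensor of order $n$ with entries in $[1,\kappa_n]$ has exactly one positive Z-eigenvector up to scale. The normalized power method converges to it from every nonzero nonnegative start. For every $\kappa>\kappa_n$, uniqueness fails for some tensor with entries in $\{1,\kappa\}$.*

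Proof: Give every player the payoff tensor $\mathcal A$, with her own action as the first index. The eigenvectors are the symmetric PPE, and the power method is the iteration of $F$ on symmetric profiles. After one step, the distance to the unique PPE is at most $R$. By Theorem 2 it then tends to zero, so that PPE is symmetric. The games of Section 5.3 give the last claim. □

The Nash equilibria of a positive unit-sphere game [3] are its PPE, rescaled to unit Euclidean norm. So $\kappa_n$ is also the exact payoff ratio for uniqueness in those games.

## 8 Conclusion

Uniqueness of the PPE in positive games extends from two players to $n$ players exactly up to the payoff ratio $\kappa_n$. The same ratio is the exact limit for any guarantee of approaching equilibrium that is uniform over games. Symmetric two-action games give the worst-case rate in each of the three regimes.

Our lower bound above $\kappa_n$ concerns uniform guarantees, and the bad game may depend on the number of rounds. We do not determine the ratio at which an individual trajectory first fails to converge. For even $n$ we obtain $\kappa_n$ through Definition 4.1, but not in closed form.

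## Reference

[1] Peng, Binghui. "A new method of learning." Manuscript (2017).

[2] Goeree, Jacob K., Charles A. Holt, and Thomas R. Palfrey. "Regular quantal response equilibrium." Experimental Economics 8 (2005).

[3] Tang, Pingzhong, and Hanrui Zhang. "Unit-sphere games." arXiv:1509.05480 (2015).

[4] Gautier, Antoine, and Francesco Tudisco. "The contractivity of cone-preserving multilinear mappings." Nonlinearity 32 (2019). arXiv:1808.04180.

[5] Birkhoff, Garrett. "Extensions of Jentzsch's theorem." Transactions of the American Mathematical Society 85 (1957).

[6] Newey, Whitney K., and James L. Powell. "Asymmetric least squares estimation and testing." Econometrica 55 (1987).

[7] Bellini, Fabio, Bernhard Klar, Alfred Müller, and Emanuela Rosazza Gianin. "Generalized quantiles as risk measures." Insurance: Mathematics and Economics 54 (2014).

[8] Hoeffding, Wassily. "On the distribution of the number of successes in independent trials." Annals of Mathematical Statistics 27 (1956).

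[9] Dong, Jinshuo, David Durfee, and Ryan Rogers. "Optimal differential privacy composition for exponential mechanisms." International Conference on Machine Learning (2020).

[10] Al-Najjar, Nabil I., and Rann Smorodinsky. "Pivotal players and the characterization of influence." Journal of Economic Theory 92 (2000).

[11] Evans, William S., and Leonard J. Schulman. "On the maximum tolerable noise of k-input gates for reliable computation by formulas." IEEE Transactions on Information Theory 49 (2003).
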